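# Training Sign Constrained Rectifier Networks Is Hard Already in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** An, Boussaid, Bennamoun and Sohel introduced sign constrained rectifier networks (SCRNs) as classifiers whose convexity should allow efficient training by majorization-minimization (MM). This paper shows that training remains hard in the worst case, even with two inputs and a single hidden layer. We prove a universality theorem: the separators of a planar pattern set can reproduce, to any accuracy, any bounded set defined by two-term disjunctions of linear inequalities. It follows that deciding planar separability with $l$ hidden nodes is NP-hard and W[1]-hard in $l$, with or without sign constraints. Furthermore, predicting the outcome of the MM algorithm is PSPACE-complete. On $N$ patterns, every MM algorithm with convex surrogates can need $N^{\Omega(l)}$ iterations, even when no bad local minimum lies below its starting value.

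## 1. Introduction

Rectifier networks are trained by minimizing non-convex functions, and one way to seek guarantees is to restrict the network until some convexity appears. An et al. [1] do this by fixing the signs of weights. They prove that a single-hidden-layer SCRN can separate two finite pattern sets exactly when no negative pattern lies in the convex hull of the positive ones. Their construction spends one hidden node on each negative pattern, although they observe that fewer nodes give more useful decompositions of the data. For training they propose an MM algorithm, which they call efficient without bounding its number of iterations.

One would therefore like to find small separators efficiently and to bound the running time of MM. The plane looks promising for both. A separating convex polygon with the fewest edges can be found in polynomial time [2], and fitting real labels exactly by a convex network is fixed-parameter tractable in the width and dimension [3]. In this paper, we show that both improvements fail in the plane, the first under standard complexity assumptions and the second unconditionally.

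**Main Contributions:**

- **A universality theorem for planar pattern sets** (Sec. 3–4). A bounded system of clauses of the form "one of these two linear inequalities holds" can be encoded in the set of all separators of a given width. The width depends only on the distinct linear parts of the clauses, however many clauses there are.
- **Hardness in the width, with or without sign constraints** (Sec. 4). Planar separability with $l$ hidden nodes is NP-hard and W[1]-hard. Unless FPT = W[1], it cannot be decided in time $g(l)\cdot\mathrm{poly}(\text{input length})$ for any computable $g$.
- **The worst-case behaviour of MM training** (Sec. 5). Predicting the objective value at which the algorithm of [1] stops is PSPACE-complete. The algorithm always stops within $N^{2l}$ iterations, and no choice of convex surrogates improves this exponent by more than a constant factor.

**Related Works:** Arora et al. [4] train a single hidden layer in dimension $d$ by enumerating $N^{O(dl)}$ activation patterns. They asked whether, for fixed $d$, the exponent can be made independent of $l$ (Question 2 in [3]). The closest work to ours is by Froese and Hertrich [3]. They proved NP-hardness for $d=2$, using output weights of both signs and a width that grows with the input, and they answered the question positively for exact fitting by convex networks. The parameterized lower bounds known to us [3, 5, 6] let the dimension grow. Theorem 6 gives a negative answer for the hinge loss, for networks that have an output bias as in [1].

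Forcing the shape of a network by counting its breaklines is a technique of [3, 7]. Bertschinger et al. [7] also store real variables in slopes, to prove $\exists\mathbb R$-completeness for regression with two outputs. Here only the sign of a single output is observed, so we need different ways to obtain rigidity and to transmit values.

The repeated folding in Section 5.2 is the idea behind Nesterov's Chebyshev–Rosenbrock functions [8]. Jarre [9] proved that polygonal descent paths for a smooth function of this kind need exponentially many segments. For $k$-means, exponential running time in the plane is due to Vattani [10], and PSPACE-completeness to Roughgarden and Wang [11].

**Notations.** We write $[m]=\{1,\dots,m\}$, and $\mathbf 1$ for the all-ones vector. Norms and distances in parameter and variable spaces refer to the maximum norm, except for the Euclidean norm $\|\cdot\|_2$. Affine functions are identified with their coefficient vectors.

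**Organization.** Section 2 gives the definitions. Section 3 builds a network that is determined by its decision boundary. Section 4 proves universality and hardness, Section 5 treats MM training, and Section 6 concludes.

## 2. Sign Constrained Networks and Clause Systems

### 2.1. Networks and the MM Algorithm

A planar SCRN with $l$ hidden nodes and parameters $W\in\mathbb R^{3l+1}$ is
$$f(x;W)=b_0-\sum_{k=1}^l\max(0,z_k(x)),\qquad z_k(x)=w_k^Tx+b_k .$$
In an *unconstrained* network each of the $l$ terms may have either sign. The magnitudes of output weights can be absorbed into the $z_k$.

The line $z_k=0$ is the *breakline* of node $k$, and $\{k:z_k(x)>0\}$ is the *active set* at $x$. For $K\subset[l]$, the *piece* $f_K(x;W)=b_0-\sum_{k\in K}z_k(x)$ is linear in $W$ and satisfies $f_K\ge f$.

Let $\mathcal X_+,\mathcal X_-$ be disjoint sets with $N\ge2$ patterns in total and labels $y_x=\pm1$. The *margin* of $x$ is $y_xf(x;W)$. A network is a *separator* if all margins are positive, that is, if some positive multiple of it has zero hinge loss. We use the objective of [1] with the quadratic regulariser:
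$$J(W)=\lambda\|W\|_2^2+\sum_x\max(0,1-y_xf(x;W)),\qquad\lambda>0 .$$

An *MM algorithm* chooses, at the iterate $W^{(j)}$, any convex surrogate $g\ge J$ with $g(W^{(j)})=J(W^{(j)})$. It then moves to a point $W^{(j+1)}$ where $g$ is no larger. By convexity,
$$J\le J(W^{(j)})\quad\text{on the segment }[W^{(j)},W^{(j+1)}].\tag{1}$$

The *standard MM algorithm* [1, Sec. 5.2] obtains $g$ by replacing $f$, at each negative pattern, with the piece of its current active set. It moves to the unique minimizer of $g$. Every local minimum of $J$ is a fixed point, and $J$ strictly decreases at all other points than fixed points. Half-planes cut out at most $N^2$ subsets of the patterns, so there are at most $N^{2l}$ surrogates. Hence a fixed point is reached within $N^{2l}$ iterations.

### 2.2. Clause Systems

A *form* on $\mathbb R^q$ is a function $\phi(u)=a^Tu-\beta$ with $a\in\mathbb Z^q$ and $\beta\in\mathbb Q$. A *clause* is a condition
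$$\min(\phi(u),\phi'(u))\le0,$$
and its *type* is the pair $(a,a')$ of linear parts. A linear inequality is a clause with $\phi=\phi'$. A *clause system* $\Sigma$ is a finite list of clauses. Its *weight* is
$$\omega=q+\sum_{\text{distinct types }(a,a')}\bigl(1+\|a\|_1+\|a'\|_1\bigr).$$
For clause systems, polynomial time means polynomial in $\omega$ and the bit length.

### 2.3. Precision

We use two standard facts of linear programming [12]. For a rational system $Au\le\beta$ there is $C=2^{\mathrm{poly}}$, with exponent polynomial in its bit length, such that:

- **(P1)** If $Au\le\beta+\tau\mathbf 1$ and $0\le\tau\le1/C$, then the system has a solution within $C\tau$ of $u$. Likewise, every $u$ is within $C\|Au\|$ of $\ker A$.
- **(P2)** A solvable system has a solution of norm at most $C$. If its solution set is bounded, all solutions have norm at most $C$.

Our construction proceeds in a bounded number of stages, choosing each tolerance sufficiently small given the earlier choices. The constant in a term such as $O(\epsilon)$ depends only on what was fixed before $\epsilon$. All these constants and thresholds come from (P1), (P2), or sums, products and nonzero determinants of rationals already fixed. They therefore lie between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$, uniformly over the subsystems and matchings that occur. Thus all tolerances can be written down in polynomial time.

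## 3. The Rigidity of a Planar Network with a Single Hidden Layer

In this section, we first construct a network whose breaklines join two chains of its decision boundary in any prescribed order. We then show that $O(l)$ patterns force every separator to be close to it.

### 3.1. The Base Network

Let $m\ge3$, and fix two orderings of $[m]$, called *horizontal* and *vertical*. Let $A_k$ be $1$ plus the horizontal position of $k$, and let $A'_k$ be $m+1$ plus its vertical position. Note that $A_k<A'_k$. The *base network* $W^*$ has $l=m+2$ nodes, $b_0=1$, and
$$z_k^*=\eta_k\Bigl(\frac{x_1}{A_k}+\frac{x_2}{A'_k}-1\Bigr)\ \ (k\in[m]),\qquad z^*_{m+1}=1-x_1,\qquad z^*_{m+2}=1-x_2,$$
where $0<\eta_k\le\eta$. We call the nodes in $[m]$ *small*.

**Lemma 1.** *If $\eta$ is small enough in terms of $m$, then $P=\{x:f(x;W^*)\ge0\}$ is a convex polygon with $2l$ edges, in the cyclic order*
$$E_{\rm near},E_0,\dots,E_m,E_{\rm far},E'_m,\dots,E'_0 .$$
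*Their active sets are:*

- *$\{m+1,m+2\}$ on $E_{\rm near}$, and $[m]$ on $E_{\rm far}$;*
- *node $m+2$ and the first $i$ nodes of the horizontal order on $E_i$;*
- *node $m+1$ and the first $i$ nodes of the vertical order on $E'_i$.*

*Each breakline meets the boundary in exactly two vertices, and each vertex lies on one breakline. The edges $E_0,\dots,E_{m-1}$ lie in $[1,m+1]\times[0,O(\eta)]$.*

**Proof:** Put $G=\sum_{k\le m}\max(0,z_k^*)$. Since $f\le\min(x_1,x_2,1-G)$, the convex set $P$ is a bounded subset of the nonnegative quadrant. On $[0,1]^2$ we have $f=x_1+x_2-1$, which gives $E_{\rm near}$.

For $x_1\ge1\ge x_2$ the boundary is $x_2=G(x)$. This is the graph of a nondecreasing function of $x_1$, which is $O(\eta)$ for $x_1\le m+2$ and eventually reaches $1$. Along it, each small $z_k^*$ increases and changes sign at $x_1=A_k-O(\eta)$. This gives $E_0,\dots,E_m$, and the edges $E'_i$ arise symmetrically.

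All small nodes are active at the far ends of both chains, and hence on the segment $E_{\rm far}$ joining these ends. Finally, the pieces of consecutive edges differ by a function $\pm z_k^*$ that changes sign between them, so consecutive edges are not collinear. □

### 3.2. Recovering the Breaklines from the Polygon

Number the edges cyclically modulo $2l$, and let $v_i$ be the vertex shared by edges $i$ and $i+1$. For an edge $e$, let $f_e$ be the piece of its active set and put $h_e=f_e(\cdot\,;W^*)$. The breaklines define a perfect matching $\mathcal M^*$ of the vertices, in which partners are at least three steps apart.

For non-adjacent vertices $v_i,v_j$, consider the following equation in multipliers $\mu\in\mathbb R^{2l}$:
$$\mu_{i+1}h_{i+1}-\mu_ih_i+\mu_{j+1}h_{j+1}-\mu_jh_j=0.\tag{2}$$
It expresses that one node causes the bends at both vertices. Evaluating it at $v_j$ gives
$$\mu_{i+1}h_{i+1}(v_j)=\mu_ih_i(v_j),\qquad h_i(v_j),\,h_{i+1}(v_j)>0.\tag{3}$$
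For a pair of $\mathcal M^*$, the function $h_{i+1}-h_i=h_j-h_{j+1}=\pm z_k^*$ vanishes at both vertices. Then (3) gives $\mu_i=\mu_{i+1}$, and symmetrically $\mu_j=\mu_{j+1}$. Hence
$$\text{for a pair of }\mathcal M^*,\ (2)\text{ holds if and only if its four multipliers are equal.}\tag{4}$$

**Lemma 2.** *Rational $\eta_k\in(0,\eta]$ can be chosen in polynomial time with the following property. If $\mathcal M$ is a perfect matching of the vertices with no adjacent pair, and $\mu\ne0$ satisfies (2) for every pair of $\mathcal M$, then $\mathcal M=\mathcal M^*$ and $\mu$ is constant.*

**Proof:** We make each small node vanish modulo its own prime.

For $k\in[m]$, consider the reference network with $\eta_k=0$ and all other $\eta_j=\eta$. Define its pieces $\bar h_a$ by the same active sets. Define $\bar v_b$ as the intersection of $\bar h_b=0$ with the breakline belonging to $v_b$, a line that does not depend on the $\eta_j$. By the proof of Lemma 1, these points lie in the same cyclic order on the boundary of a convex polygon. All of them are corners except the two belonging to node $k$.

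Choose distinct primes $\pi_1,\dots,\pi_m$ that divide no numerator or denominator of:

- $\eta$ and the numbers $A_j,A'_j$;
- the $2\times2$ determinants defining the points $\bar v_b$, in any reference network;
- the nonzero values $\bar h_a(\bar v_b)$, in any reference network.

Only polynomially many primes are excluded. Put $\Pi=\prod_k\pi_k$. By the Chinese remainder theorem, there are $c_j\in[\Pi]$ with $c_j\equiv0\pmod{\pi_j}$ and $c_j\equiv1\pmod{\pi_k}$ for $k\ne j$. Set $\eta_j=\eta c_j/(\Pi+1)$.

Modulo $\pi_k$, the pieces and vertices of $W^*$ now agree with those of the $k$th reference network. Therefore $h_a(v_b)\equiv0\pmod{\pi_k}$ exactly in these cases:
$$b\in\{a-1,a\};\qquad b=a+1\text{ and }v_a\text{ belongs to node }k;\qquad b=a-2\text{ and }v_{a-1}\text{ belongs to node }k.\tag{5}$$

Let $\mathcal M$ and $\mu$ be as in the statement. By (3), all $\mu_i$ are nonzero and have rational ratios, so we may assume that they are rational. Call $v_i$ *wrong* if its partners in $\mathcal M$ and $\mathcal M^*$ differ. Call it *bridged* if $\{v_{i-1},v_{i+1}\}\in\mathcal M$.

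We claim that every wrong vertex of a small node is bridged. Suppose that node $k$ has vertices $v_i,v_{i'}$, that $v_i$ is not bridged, and that its partner in $\mathcal M$ is $v_j\ne v_{i'}$. By (3) and (5), $\mu_a$ and $\mu_{a+1}$ have the same $\pi_k$-adic valuation unless the pair containing $v_a$ bridges $v_{i'}$. So all multipliers have the same valuation, except possibly $\mu_{i'},\mu_{i'+1}$ when $v_{i'}$ is bridged. In that case neither $v_i$ nor $v_j$ is among $v_{i'-1},v_{i'},v_{i'+1}$.

We can therefore scale $\mu$ so that the four multipliers in (2) are units modulo $\pi_k$. Since $h_{i+1}\equiv h_i$ and $h_i(v_j)\not\equiv0$, Eq. (3) gives $\mu_{i+1}\equiv\mu_i$. Evaluating (2) at $v_{j+1}$ now gives $\mu_jh_j(v_{j+1})\equiv0$. This contradicts (5) and proves the claim.

The neighbours of a bridged vertex are wrong, because they are only two steps apart. So if one vertex of a small node is wrong, all $m$ such vertices on its chain are bridged. But bridging both $v_{i-1}$ and $v_{i+1}$ gives $v_i$ two partners. Hence $\mathcal M$ contains the pairs of all small nodes, and by (4) we may take $\mu=1$ on $E_0,\dots,E_m$.

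The remaining four vertices are the ends of $E_{\rm near}$ and $E_{\rm far}$. If $\mathcal M\ne\mathcal M^*$, then $\mathcal M$ pairs the two ends of the chain $E_0,\dots,E_m$. With $G_0=\sum_{k\le m}z_k^*$, Eq. (2) becomes
$$(1-\mu_{\rm far})G_0+\mu_{\rm far}-\mu_{\rm near}(x_1+x_2-1)=0 .$$
Since $A_k<A'_k$, the gradient of $G_0$ is not parallel to $(1,1)$. Thus $\mu_{\rm near}=0$, a contradiction. So $\mathcal M=\mathcal M^*$, and $\mu$ is constant by (4). □

### 3.3. Patterns That Force the Base Network

Fix the $\eta_k$ as in Lemma 2. The two points that trisect an edge are its *marked points*. Draw equal discs around all vertices and marked points, so small that:

- no line meets three vertex discs;
- a line meeting the discs of two vertices $v,v'$ misses the discs of all marked points off the line $vv'$, and splits those discs as $vv'$ does.

For each edge $e$, fix a rational vector $\nu_e$ with $\nabla h_e^T\nu_e=1$. The *frame of thickness $\xi$* consists of the following $O(l)$ patterns.

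- In each vertex disc there are two negative patterns outside $P$ whose midpoint lies inside $P$ and is a positive pattern. To obtain them, slightly extend a short segment joining the two edges. We choose all three off the breaklines and independently of $\xi$.
- At each marked point $p$ of an edge $e$ there are patterns $p\pm\xi\nu_e$, labelled $\pm1$.

**Lemma 3.** *For small $\xi$, every unconstrained separator of the frame with $l$ hidden nodes is an SCRN. After reordering its nodes and multiplying it by a positive number, its parameters are $W^*+O(\xi)$.*

**Proof:** Write the separator as $b_0+\sum_ka_k\max(0,z_k)$ with $a_k=\pm1$. It is not affine on any vertex disc, so each of these $2l$ discs meets a breakline. Each of the at most $l$ breaklines meets at most two of them. Hence the breaklines define a perfect matching $\mathcal M$ of the vertices.

Suppose that the ends of edge $i$ are not partners. Then the active set is the same throughout the discs of its two marked points, so the separator equals one affine function $g_i$ there. The frame forces $\mu_i:=\nabla g_i^T\nu_i>0$, and $|g_i(p)|<\xi\mu_i$ at both marked points. Thus
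$$g_i=\mu_i(h_i+O(\xi)).\tag{6}$$

If the ends of edge $i$ were partners, (6) would apply to edges $i-1$ and $i+1$. No breakline would separate their marked points, so $g_{i-1}=g_{i+1}$. This is impossible for small $\xi$, because $h_{i-1}$ and $h_{i+1}$ are not proportional. So $\mathcal M$ has no adjacent pair, and (6) holds for every edge.

For $\{v_i,v_j\}\in\mathcal M$, one node switches on at one of these vertices and off at the other, and no other node switches there. Hence $g_{i+1}-g_i+g_{j+1}-g_j=0$. Scale the network so that $\max_i\mu_i=1$. Then $\mu$ satisfies the equations (2) up to $O(\xi)$, so by (P1) it is within $O(\xi)$ of an exact solution. Lemma 2 gives $\mathcal M=\mathcal M^*$ and $g_i=h_i+O(\xi)$.

Number the nodes according to $\mathcal M^*$. Pass from an edge where $z_k^*<0$ to an adjacent edge where $z_k^*>0$, and let $\chi_k$ be the sign of $z_k$ at the marked points of the second edge. Comparing the changes of the pieces gives $a_k\chi_kz_k=-z_k^*+O(\xi)$. Evaluation at one of these marked points shows that $a_k=-1$, and so $z_k=\chi_kz_k^*+O(\xi)$.

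Let $I=\{k:\chi_k=-1\}$. Since $\max(0,-z)=\max(0,z)-z$, the relation $g_i=h_i+O(\xi)$ gives
$$b_0-1+\sum_{k\in I}z_k^*=O(\xi).$$
The small nodes have small positive gradients, and the other two have gradients $(-1,0)$ and $(0,-1)$. No nonempty sum of these vanishes. Hence $I=\emptyset$ and $b_0=1+O(\xi)$. □

## 4. The Capacity of Planar Pattern Sets to Encode Clause Systems

We first store variables in the slopes of the pieces and transmit them along the breaklines. We then express each clause by one negative pattern near a vertex.

### 4.1. Storing and Transmitting Variables

A *pin* is a point $p$ in the relative interior of an edge $e$. A parameter vector $W$ *respects* it if $f_e(p;W)=0$.

**Lemma 4.** *Given a clause system of weight $\omega$ on $\mathbb R^q$ and a rational $\zeta>0$, one can construct in polynomial time a base network as in Lemma 2 with $l=O(\omega)$, a set of $O(l)$ pins, and a linear map $U:\mathbb R^q\to\mathbb R^{3l+1}$ such that:*

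*(i) The map $(s,u)\mapsto sW^*+U(u)$ is a bijection onto the space $\mathcal L$ of vectors that respect all pins.*

*(ii) $f_{\rm near}(x;U(u))=u_1(x_1-\frac12)$.*

*(iii) Each type $(a,a')$ has a vertex $p$, with $p_1\ge1$, whose edges $e,e'$ satisfy*
$$|f_e(p;U(u))/p_1-a^Tu|\le\zeta\|u\|,\qquad|f_{e'}(p;U(u))/p_1-a'^Tu|\le\zeta\|u\| .$$

**Proof:** Write the types as $(a_{2j-1},a_{2j})$, $j\in[r]$. Put $Q=q+2r$, and call $0,\dots,Q$ *colours*. Let $c_1\cdots c_L$ be a word of colours with $c_1=1$, to be specified below. The small nodes are $L$ *ties*, $L-1$ *signals* and $Q$ *spacers*. Tie $j$ has colour $c_j$, and signal $j$ is written $c_j\to c_{j+1}$.

- The vertical order is tie 1, signal 1, tie 2, …, tie $L$, followed by the spacers. The two edges $E'_i$ next to tie $j$ get colour $c_j$.
- The horizontal order is the ties of colour $0$, a spacer, the ties of colour $1$, a spacer, …, the ties of colour $Q$, followed by the signals. The spacers divide the edges $E_i$ before the first signal into runs, which get colours $0,\dots,Q$.

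Pin the marked points of all coloured edges, and the point $p^*=(\frac12,\frac12)$ of $E_{\rm near}$.

If $W$ respects these pins, then $f_e(\cdot\,;W)=\mu_eh_e$ for every coloured edge $e$. The four edges next to a tie satisfy (2). By (4), all edges of colour $c$ share one multiplier $\mu_c$.

Conversely, any values $\mu_0,\dots,\mu_Q$ come from exactly one such $W$. Each small node lies between two coloured edges, and the difference of their pieces determines $z_k$. Only ties do so twice, and then both differences give $\mu_cz_k^*$. The remaining parameters are determined by $E_0$, $E'_0$ and $p^*$:
$$b_0-z_{m+2}=\mu_0x_2,\qquad b_0-z_{m+1}=\mu_1x_1,\qquad b_0=(\mu_0+\mu_1)/2 .$$
The base network has $\mu=\mathbf 1$. After subtracting a multiple of it, we may assume $\mu_0=0$ and write $u_c=\mu_c$. Then $f_{\rm near}=u_1(x_1-\frac12)$, as (ii) requires.

Put $\tilde u=(u_1,\dots,u_Q)$ and $u=(u_1,\dots,u_q)$. We have $h_e=x_1+O(\eta)$ for the edges $E'_i$ and $h_e=x_2+O(\eta)$ for the edges $E_i$. So a signal $c\to c'$ has
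$$-z_k=(u_{c'}-u_c)x_1+O(\eta\|\tilde u\|).$$
Let $p$ lie on a horizontal edge $e$ between two signals. Since $p_2=O(\eta)$,
$$f_e(p;W)=p_1\sum(u_{c'}-u_c)+O(\eta\|\tilde u\|),$$
where the sum runs over the signals preceding $e$ horizontally. We say that $e$ *displays* this sum.

We now list the signals in horizontal order. For each $i\in[2r]$, use $\|a_i\|_1+1$ signals of the kinds $0\to c$ and $c\to0$ to pass from the sum $0$ to $u_{q+i}-a_i^Tu$. Use as many again to return to $0$. Then, for each $j\in[r]$, use
$$0\to q+2j-1,\qquad q+2j-1\to q+2j,\qquad q+2j\to0 .$$
The word $c_1\cdots c_L$ consists of the colour $1$ followed by the two colours of each listed signal. Its other signals come last in the horizontal order. Thus $l=O(\omega)$.

Finally, for each $i$, pin one marked point of an edge displaying $u_{q+i}-a_i^Tu$. For small $\eta$, these $2r$ linear equations determine the $u_{q+i}$ uniquely from $u$, with $u_{q+i}=a_i^Tu+O(\eta\|u\|)$. This defines $U$ and proves (i). The horizontal vertex of the listed signal $q+2j-1\to q+2j$ satisfies (iii) once $\eta$ is small enough. All constants here depend only on $m$, so the $\eta_k$ can be chosen afterwards by Lemma 2. □

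### 4.2. The Universality Theorem

The condition $u_1\ge1$ below can always be arranged by a translation. It lets $u_1$ control the objective in Section 5.

**Theorem 5.** *Let $\Sigma$ be a system of $c$ clauses and weight $\omega$. Suppose that its solution set $S$, possibly empty, is bounded and lies in $\{u_1\ge1\}$. Let $0<\gamma\le1/100$ be rational. One can construct in polynomial time a width $l=O(\omega)$ and disjoint sets $\mathcal X_\pm\subset\mathbb Q^2$ with at most $c+O(\omega)$ patterns. For these there are a convex cone $\mathcal C\subset\mathbb R^{3l+1}$ and a linear-fractional map $u:\mathcal C\to\mathbb R^q$, with positive denominator, such that:*

*(i) Every unconstrained separator with $l$ hidden nodes is an SCRN, and lies in $\mathcal C$ after reordering its nodes. A continuous path of SCRN separators that starts in $\mathcal C$ stays in $\mathcal C$.*

*(ii) The image under $u$ of the separators in $\mathcal C$ contains $S$ and lies within distance $\gamma$ of $S$. In particular, a separator exists if and only if $S\ne\emptyset$.*

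**Proof:** By (P2), choose $B\ge3$ with two properties:

- $\|u\|\le B-2$ on $S$;
- every solvable system $d_1\ge1$, $a^Td\le-1$, with $a$ ranging over some linear parts from $\Sigma$, has a solution with $\|d\|\le B$.

Add the inequalities $\pm u_i\le B-1$ to $\Sigma$. They hold at every point within $\gamma$ of $S$.

By (P1), choose $0<\delta\le\gamma/2$ so that, for every selection of one form from each clause,
$$\text{if all selected forms are}\le2\delta\text{ at }u,\text{ then all are}\le0\text{ at some }\bar u\text{ with }\|\bar u-u\|\le\gamma/10.\tag{7}$$

Apply Lemma 4 with $\zeta=\delta/(10B)$. Then choose, in this order, a small $\kappa\le\delta$, the number $\rho=\kappa/(8B)$, a large $H$, and a small $\epsilon$. The patterns are:

- the frame of thickness $\xi=H\epsilon$;
- for each pin $p$ on an edge $e$, the *pin patterns* $p\pm\epsilon\kappa\nu_e$, labelled $\pm1$;
- the two *gauge patterns* $p^*\pm\rho(1,-1)$, labelled $\pm1$;
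- for each clause $\min(a^Tu-\beta,a'^Tu-\beta')\le0$, one negative *clause pattern* $x$. With $p,e,e'$ as in Lemma 4(iii), it is defined by
$$h_e(x)=-\epsilon p_1(\beta+\delta),\qquad h_{e'}(x)=-\epsilon p_1(\beta'+\delta).$$

A clause pattern is within $O(\epsilon)$ of its vertex, where there are no positive patterns. So the two classes are disjoint.

By Lemma 4(i), we can use the coordinates
$$W=s\bigl(W^*+\epsilon U(u)+\epsilon Z\bigr),\qquad Z\perp\mathcal L,$$
in which $s$, $su$ and $sZ$ are linear functions of $W$. Let $\mathcal C=\{s>0,\ \|u\|\le B,\ \|Z\|\le1\}$. A margin divided by $s\epsilon$ will be called *normalized*. For large $H$ and small $\epsilon$, all frame patterns have normalized margin at least $1$ throughout $\mathcal C$.

Consider any $W$ with $s>0$ and $u,Z=O(H)$. By Lemma 3, this covers every separator after reordering. For small $\epsilon$, the active set at a clause pattern is that of $e$ or $e'$, and there $f=\min(f_e,f_{e'})$. Every other pattern is off all breaklines and has the same active set as in $W^*$. By Lemma 4, the normalized margins are
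$$\begin{aligned}\text{pin patterns:}\quad&\kappa\pm f_e(p;Z)+O(\epsilon),\\ \text{gauge patterns:}\quad&\rho u_1\pm f_{\rm near}(p^*;Z)+O(\rho\|Z\|),\\ \text{clause patterns:}\quad&p_1\max\{\delta-\phi(u)+\theta,\ \delta-\phi'(u)+\theta'\}.\end{aligned}\tag{8}$$
The two terms of the maximum come from $f_e$ and $f_{e'}$, and
$$|\theta|,|\theta'|\le\zeta\|u\|+O(\|Z\|)+O(\epsilon).$$
The constants multiplying $\|Z\|$ depend only on the base network.

Let $W$ be a separator. The pin patterns give $|f_e(p;Z)|\le2\kappa$ for every pin. These functionals have common kernel $\mathcal L$, so $\|Z\|=O(\kappa)$. We may thus assume $\|Z\|\le1$ and $|\theta|,|\theta'|\le\zeta\|u\|+\delta/10$.

The added inequalities now give $(1-\zeta)\|u\|\le B-1+2\delta$, so $\|u\|\le B$. Hence $W\in\mathcal C$ and $|\theta|,|\theta'|\le\delta/5$. By (8), every clause has a form that is at most $2\delta$ at $u$. By (7), $u$ is within $\gamma/10$ of $S$.

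Conversely, for $\bar u\in S$ put
$$W[\bar u]=\frac{W^*+\epsilon U(\bar u)}{\epsilon\rho\bar u_1}.$$
Here $Z=0$. The normalized margin is $\rho\bar u_1\le\kappa/8$ at the gauge patterns, and at least $\kappa/2$ at the pin patterns. At a clause pattern, each piece whose form is nonpositive at $\bar u$ gives at least $\delta/2$. So all margins of $W[\bar u]$ are at least $1$, which completes (ii).

Finally, $W/s=W^*+O(\epsilon)$ on $\mathcal C$. The copies of $\mathcal C$ under permutations of the nodes are therefore disjoint. They are also closed in $\mathbb R^{3l+1}\setminus\{0\}$, so a path of separators stays in one copy. □

### 4.3. Finding a Separator with Few Hidden Nodes

In the $k$-SUM problem, one must choose a number from each of $k$ lists of positive integers so that the choices have a given sum.

**Theorem 6.** *Deciding whether two disjoint finite subsets of $\mathbb Q^2$ have a separator with $l$ hidden nodes is NP-hard, and W[1]-hard with parameter $l$. Moreover, $k$-SUM with lists of length $n$ reduces in polynomial time to instances with $l=O(k)$ and $N=O(kn)$. All these statements hold both for SCRNs and for unconstrained networks.*

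**Proof:** A condition $a^Tu\in\{\alpha_1<\dots<\alpha_n\}$ is equivalent to
$$\alpha_1\le a^Tu\le\alpha_n,\qquad\min(a^Tu-\alpha_i,\ \alpha_{i+1}-a^Tu)\le0\quad(i<n).$$
These clauses have only three types.

Given a graph on $[n]$ with at least one edge, require
$$u_i\in\{2^v:v\in[n]\}\quad(i\in[k]),\qquad u_i+u_j\in\{2^v+2^w:vw\text{ is an edge}\}\quad(i<j).$$
By uniqueness of binary expansions, this system is solvable exactly when the graph has a clique of size $k$. Its weight is $O(k^2)$. The clique problem is NP-hard and W[1]-hard in $k$ [13], so Theorem 5 proves the first statement.

For $k$-SUM, require that $u_i$ belong to the $i$th list and that $\sum_iu_i$ equal the target. This system has weight $O(k)$ and $O(kn)$ clauses. □

Enumerating active sets and output signs decides separability with $N^{O(l)}$ linear programs. By Theorem 6, an exponent $o(l)$ would give an exponent $o(k)$ for $k$-SUM. Hardness also persists for convexly separable inputs: convex separability can be tested in polynomial time, and an instance of ours that fails the test is a negative instance.

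## 5. Training with MM Algorithms

In this section, we first show that training on the patterns of Theorem 5 amounts to increasing $u_1$ while staying near $S$. We then choose systems for which this is slow or hard to predict.

### 5.1. The MM Algorithm on a Clause System

Keep the construction of Theorem 5, and write $t=u_1$ for the *time*. Put
$$J_1=\lambda\|W^*\|_2^2/(\epsilon\rho)^2,\qquad\mathcal D=\{W\in\mathcal C:J(W)\le\gamma/10\},$$
where $\lambda>0$ is any number for which $J_1\le\gamma/20$. Every $W$ with $J(W)\le\gamma/10$ is a separator, so it lies in $\mathcal D$ after reordering.

Call a point $u$ *blocked* if one can select a form from each clause violated at $u$ so that:

- every selected form is at most $\gamma$ at $u$;
- no direction $d$ with $d_1>0$ strictly decreases all selected forms.

**Lemma 7.**

*(i) For $\bar u\in S$, we have $W[\bar u]\in\mathcal D$ and $J(W[\bar u])\le(1+\gamma)J_1/\bar u_1^2$.*

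*(ii) Every $W\in\mathcal D$ satisfies $J(W)\ge(1-\gamma)J_1/t(W)^2$. For any MM algorithm started in $\mathcal D$, the segments joining consecutive iterates lie in $\mathcal D$.*

*(iii) If $W'$ follows $W\in\mathcal D$ in the standard MM algorithm, then $J(W')\le(1+\gamma)J_1/t(W')^2$.*

*(iv) If $W\in\mathcal D$ is a fixed point of the standard MM algorithm, then $u(W)$ is blocked.*

**Proof:** On $\mathcal C$ we have
$$\lambda\|W\|_2^2=J_1(s\epsilon\rho)^2(1+O(\epsilon)).\tag{9}$$
This proves (i), because $W[\bar u]$ has zero hinge loss.

For (ii), all margins of $W\in\mathcal D$ are at least $1-\gamma/10$. Averaging the two gauge margins in (8) gives $s\epsilon\rho(t+O(\kappa))\ge1-\gamma/10$. Since $t\ge1-\gamma$ and $\kappa$ is small,
$$s\epsilon\rho t\ge1-\gamma/5.\tag{10}$$
The bound follows from (9). The statement about segments follows from (1) and Theorem 5(i).

For (iii), let $g$ be the surrogate at $W$. It uses one piece at each clause pattern, and thereby selects one form from each clause. Since $g(W')<1$, these pieces have positive margins at $W'$. By (8), the selected forms are at most $2\delta$ at $u(W')$. Take $\bar u$ from (7). All hinge terms of $g$ vanish at $W[\bar u]$, so
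$$J(W')\le g(W')\le g(W[\bar u])=(1+O(\epsilon))J_1/\bar u_1^2\le(1+\gamma)J_1/t(W')^2 .$$

For (iv), suppose that $u=u(W)$ is not blocked. From each violated clause, select the form used by the surrogate at $W$. It is at most $2\delta\le\gamma$ at $u$. So there is a direction $d$ with $\|d\|\le B$, $d_1\ge1$, and $a^Td\le-1$ for the linear part $a$ of every selected form.

Call a pattern *tight* if its margin is at most $1$. By (10), its normalized margin is then at most $2\rho B=\kappa/4$. Thus no frame pattern is tight. By (8), a tight pin pattern has $y_xf_e(p;Z)\le-\kappa/2$, and a tight clause pattern belongs to a violated clause.

Put $D=U(d)/\rho-Z$. For a tight pattern $x$ with active piece $f_e$, Lemma 4 gives
$$y_xf_e(x;D)\ge\begin{cases}\kappa/2-O(\epsilon)&\text{for a pin pattern},\\1-O(\kappa)&\text{for a gauge pattern},\\(1-\zeta B)/\rho-O(\kappa)-O(\epsilon)&\text{for a clause pattern}.\end{cases}$$
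Each bound is at least $\kappa/3$. Hence $D'=3D/\kappa$ satisfies $y_xf_e(x;D')\ge1$ at every tight pattern.

The norm of $D'$ is bounded independently of $\epsilon$, whereas $s\ge1/(2\epsilon\rho B)$ by (10). For small $\epsilon$ we therefore have $\|D'\|_2<\|W\|_2$. A short step from $W$ towards $D'$ keeps the active sets of positive patterns, increases no hinge term of the surrogate, and strictly decreases the regulariser. So $W$ is not a fixed point. □

### 5.2. The Number of Iterations

We build clause systems from *gates*. A gate defines a new variable $v$ from forms $\phi,\psi$ in earlier variables.

- The gate $v=\max(\phi,\psi)$ has the clauses $v\ge\phi$, $v\ge\psi$ and $\min(v-\phi,v-\psi)\le0$. The minimum is symmetric.
- The *fold* $v=\operatorname{dist}(\phi,2h\mathbb Z)$ has the clauses $v\le|\phi-ih|$ for even $i$ and $v\ge h-|\phi-ih|$ for odd $i$. Here $ih$ runs over the multiples of $h$ within $2h$ of the range of $\phi$. These clauses have two types.

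A clause that bounds $v$ from above can be violated only when $v$ exceeds its intended value. One that bounds $v$ from below can be violated only when $v$ falls short of it. So, at any point, $v$ has the same coefficient, $+1$ or $-1$, in all forms of the violated clauses of its gate. This gives:

**(G)** *Any direction in the earlier variables extends to $v$ so as to strictly decrease all forms of the violated clauses of the gate.*

Let $r\ge2$ be an integer and suppose $|\phi|\le r^nh$. Successive folds with half-periods $r^{n-1}h,\dots,rh,h$ compute $\operatorname{dist}(\phi,2h\mathbb Z)$. They have weight $O(n)$ and $O(nr)$ clauses, for $\phi$ of bounded weight.

**Theorem 8.** *For all integers $n,r\ge2$ there are convexly separable planar pattern sets with $N=O(nr)$, a width $l=O(n)$, a number $\lambda>0$ and an initial SCRN $W^{(0)}$ such that:*

*(i) Every fixed point of the standard MM algorithm with $J\le J(W^{(0)})$ has $J\le1.03\min J$. The same therefore holds for local minima.*

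*(ii) Every MM algorithm started at $W^{(0)}$ has $J(W^{(j)})\ge\frac12r^{2n}\min J$ for all $j\le r^n/10$.*

**Proof:** Put $T=r^n$ and $\gamma=1/100$. The system consists of $T\le t\le T^2$ and $2n$ folds computing $v=\operatorname{dist}(t,2\mathbb Z)$. Start at $W[\bar u]$, where $\bar u$ is the solution with $t=T$. By Lemma 7(i)–(ii),
$$0.99J_1/(T^2+\gamma)^2\le\min J\le1.01J_1/T^4 .$$

By (G), no point with $t\le T^2$ is blocked. So a fixed point in $\mathcal D$ has $t>T^2$, and then $J\le1.01J_1/T^4$ by Lemma 7(iii). This proves (i).

The map $u$ sends each segment between iterates to a segment on which $|v-\operatorname{dist}(t,2\mathbb Z)|\le2\gamma$. An affine function of $t$ cannot satisfy this at three consecutive integers. So each iteration advances $t$ by less than $3$. For $j\le T/10$ we get $t\le1.3T$, and hence
$$J(W^{(j)})\ge\frac{0.99J_1}{1.69T^2}\ge\tfrac12T^2\min J .$$
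This proves (ii). □

Taking $r\ge n$ gives $N^{\Omega(l)}$ iterations, which matches the upper bound $N^{2l}$ up to the constant in the exponent.

### 5.3. Predicting the Outcome

**Theorem 9.** *Given planar pattern sets, $\lambda$, an initial SCRN and a threshold, all rational, it is PSPACE-complete to decide whether the standard MM algorithm stops with $J$ below the threshold. This holds even when the initial network has zero hinge loss.*

**Proof:** Each new iterate solves a convex quadratic program determined by the data and the active sets. It has polynomial bit length and is computable in polynomial time [14]. So the problem is in PSPACE.

For hardness, take a circuit $F:\{\pm1\}^n\to\{\pm1\}^n$ built from max, min and negation, and an input $y$. Deciding whether the first bit of the iterate $F^{2^n}(y)$ is $+1$ is PSPACE-hard, since $F$ can be the step function of a space-bounded machine. On real inputs with magnitudes in $[2,3]$, the circuit returns magnitudes in $[2,3]$ with the Boolean signs. We use two registers that are overwritten in turn, as in a master–slave flip-flop.

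*The system.* Put $T=4\cdot2^n+4$. Require $5\le t\le2^nT$, and compute $\tau=\min(t,T)$ by a gate. For $\sigma\in\{0,1\}$, introduce a register $R^\sigma\in\mathbb R^n$. Use gates to compute $F(R^\sigma)$ and
$$\alpha_\sigma=\min\bigl(2,\ 3\operatorname{dist}(\tau-4\sigma-\tfrac32,8\mathbb Z)-\tfrac52\bigr),$$
$$\beta_\sigma=\max\bigl(1,\ 6\operatorname{dist}(\tau-4\sigma-\tfrac52,8\mathbb Z)-2\bigr).$$
In terms of the *phase* $\tau-4\sigma\bmod8$ of the register, these behave as follows.

| Phase | $[0,1]$ | $[1,2]$ | $[2,3]$ | $[3,4]$ | $[4,8]$ |
|---|---|---|---|---|---|
| $\alpha_\sigma$ | $2$ to $-1$ | $\le-1$ | $-1$ to $2$ | $2$ | $2$ |
| $\beta_\sigma$ | $\ge7$ | $7$ to $1$ | $1$ | $1$ to $7$ | $\ge7$ |

Every register entry has *bound*, *lock* and *write* clauses, respectively
$$|R_i^\sigma|\le3,\qquad|R_i^\sigma|\ge\alpha_\sigma,\qquad|R_i^\sigma-F_i(R^{1-\sigma})|\le\beta_\sigma .$$
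Finally, add the *exit clause* $\min(t-T,-R_1^0)\le0$.

Take $\gamma=1/(1000\cdot2^nT)$. Start at $W[\bar u]$, where $\bar u$ is the solution with $t=5$ and $R^0=R^1=2y$. The whole instance is constructed in polynomial time.

Consider the image under $u$ of the polygonal path through the iterates. It stays within $\gamma$ of $S$, so the displayed relations hold along it with errors below $1/100$. On the path, $\tau$ will mean exactly $\min(t,T)$.

*Time does not run backwards appreciably.* By (1) and Lemma 7(i)–(iii), every point after the iterate $W^{(j)}$ has $t\ge(1-\gamma)t(W^{(j)})$. Also, $t$ is monotone on each segment. Hence $t$, and with it $\tau$, never falls more than $1/100$ below an earlier value.

*The registers are correct.* We claim that, along the path,
$$\tau\in[4k+2,4k+8]\quad\Longrightarrow\quad R^{k\bmod2}\text{ has the signs }F^k(y).\tag{11}$$
First, the entries of this register have magnitude at least $1/2$ whenever $\tau\in[4k+2,4k+8.01]$. Up to $4k+3$ this follows from the write clauses, because the other register is locked with $\alpha=2$. From $4k+3$ on it follows from the register's own lock clauses. So its signs cannot change within this interval.

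For $k=0$, the path has stayed in this interval since the start, which proves (11). For $k\ge1$, go back to the last moment with $\tau=4k+2$. The path has stayed in the interval since then. At that moment the other register is locked and, by induction, has the signs $F^{k-1}(y)$. The write clauses then force the signs $F^k(y)$.

*The algorithm does not stop early.* Take a point of the path where $t\le2^nT$ and the exit clause holds. We show that it is not blocked. Select forms of value at most $\gamma$ from the violated clauses. For a register entry $R=R_i^\sigma$, write $F_i=F_i(R^{1-\sigma})$. The selected forms of its bound, lock and write clauses all contain $R$ with the same sign, as the following cases show.

- In phases $[0,1]$ and $[4,8]$, the write clauses hold. Since $\alpha_\sigma<3$, at most one of the other clauses is violated.
- In phase $[1,2]$, the lock clause holds and the other register is locked. Every selected form is positive now, and becomes negative when $R$ is replaced by $\frac52\operatorname{sgn}F_i$.
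- In phase $[2,4]$, the other register is again locked, and $R$ and $F_i$ have the same sign by (11). If the lock clause is violated, its form $\alpha_\sigma+|R|$ exceeds $1$, so the selected form is $\alpha_\sigma-(\operatorname{sgn}F_i)R$. The same replacement again makes all selected forms negative.

At least one register is in the first case, where its selected forms do not involve the circuit. Set $d_1=1$, and extend $d$ successively to:

1. the gates computing $\tau$, $\alpha_\sigma$ and $\beta_\sigma$;
2. that register, and then the circuit applied to it;
3. the other register, and then the circuit applied to it.

By (G) and the three cases, this can be done so that all selected forms strictly decrease. So the point is not blocked.

*The outcome.* If the first bit of $F^{2^n}(y)$ is $+1$, then by (11) the exit clause holds along the whole path. By Lemma 7(iii)–(iv), the algorithm stops with $t>2^nT$ and
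$$J\le(1+\gamma)J_1/(4^nT^2).$$
If the bit is $-1$, then $R_1^0\le-1/2$ whenever $t\ge T$. As the path is within $\gamma$ of $S$, the exit clause keeps $t\le T+\gamma$. So throughout the run,
$$J\ge(1-\gamma)J_1/(T+\gamma)^2 .$$
The threshold $J_1/(2T^2)$ distinguishes the two cases. □

## 6. Concluding Remarks

Sign constraints make the positive region of a single-hidden-layer network convex, but its set of separators can still encode any bounded clause system, already for planar patterns. Consequently, finding a separator of a given width is NP-hard and W[1]-hard, and removing the sign constraints does not change this. The outcome of MM training is PSPACE-complete to predict, and its worst-case number of iterations has the same order of exponent as exhaustive search.

These are worst-case results. The instances have polynomial bit length but exponentially small geometric margins, and Section 5 uses a small $\lambda$ and a chosen initialization. The proofs do not cover random initialization, networks with spare hidden nodes, two hidden layers, or the exact fitting of real labels. A general efficiency guarantee for SCRN training will need some assumption of this kind beyond the signs of the weights.
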